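\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A one-step proof of linear convergence for proximal Adam\\ under proximal PL geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic proximal Adam for $\min_x\Phi(x)=f(x)+h(x)$, with $f$ smooth and $h$ convex. Zhu and Huang recently proved that it converges linearly under a proximal Polyak--{\L}ojasiewicz (PL) inequality, without any alignment hypothesis on the momentum. We give a shorter proof that examines a single iteration. One scalar, the squared step plus a multiple of the squared momentum error, controls the next momentum error, the stationarity residual, and the decrease of a Lyapunov function. The contraction then takes one line, with no sums over past iterates and no auxiliary parameter to tune. The resulting factor is strictly smaller than the original one, and it holds on a larger step-size range that does not depend on the PL constant. The same estimates give the $O(1/N)$ stationarity bound.
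\end{abstract}

\noindent\textbf{Keywords:} Proximal Adam, Composite optimization, Linear convergence, Polyak--{\L}ojasiewicz condition

\noindent\textbf{MSC Classification:} 90C26, 65K10

\section{Introduction}\label{sec:intro}

Regularized and constrained fitting problems often take the form
\begin{equation}\label{eq:composite}
\min_{x\in\mathbb R^n}\ \Phi(x)=f(x)+h(x),
\end{equation}
where $f$ is smooth but possibly nonconvex and $h$ is convex but possibly nonsmooth. The proximal gradient method~\cite{combettes} treats $f$ by a gradient step and $h$ by a proximal step. Its linear convergence under a PL inequality has a short explanation~\cite{abs,frankel,karimi}. The objective falls by at least a multiple of the squared step, while the remaining gap is at most another multiple of the squared step.

Adam~\cite{kingma} replaces the gradient by a moving average and rescales it coordinatewise. Its objective values need not decrease, and it can fail to converge~\cite{reddi}. For $h=0$, Barakat and Bianchi~\cite{barakat} obtained Kurdyka--{\L}ojasiewicz rates for a version with bounded effective steps and no bias correction. Li, Rakhlin, and Jadbabaie~\cite{li} proved stationarity bounds for the bias-corrected method. Proximal versions appear in~\cite{melchior,yun}.

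Zhu and Huang~\cite{zh} analyze deterministic proximal Adam for \eqref{eq:composite}. Their main result, \cite[Theorem~6]{zh}, is an explicit linear rate under smoothness, metric bounds, and the proximal PL inequality. Their proof, the only one we know, expands the momentum in all past gradients and bounds its error through a double sum. A discounted sum of past squared steps then enters a Lyapunov function. Since the decrease obtained for this function involves only the current step, a second recursion is needed to control the history. The two recursions are balanced by a parameter $R_\beta$, which ties the step size to the PL constant.

We show that the short explanation for proximal gradient carries over once the squared step is replaced by a suitable \emph{augmented step}. The paper makes three contributions.
\begin{enumerate}
\item We prove linear convergence from three one-step estimates (Lemma~\ref{lem:step} and Theorem~\ref{thm:pl}). The momentum expansion, the history sum, and the balancing parameter are not needed.
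\item We recover \cite[Theorem~6]{zh} for every admissible choice of its parameters, with a strictly smaller contraction factor (Corollary~\ref{cor:zh}). Our step-size range is independent of the PL constant.
\item We deduce the other five theorems of~\cite{zh} from the same estimates, and show that the upper bound on the Adam metric is automatic under the PL inequality. The main proof uses neither of these additions.
\end{enumerate}

Several ingredients are known. The descent and residual inequalities for a proximal step are standard and are also used in~\cite{zh}. The one-step recursion for the momentum error, and a Lyapunov function of the form ``gap plus squared error'', appear in \cite[Section~5.3]{li} for $h=0$. Such functions also drive the PL analyses of error feedback in~\cite{ef21} and \cite[Appendix~I.2]{ef21prox}. The latter treats Euclidean proximal steps under a gradient-mapping PL inequality, with a step-size bound involving the PL constant. Pairing sufficient decrease with a residual bound is the scheme of Attouch, Bolte, and Svaiter~\cite{abs}, and Ochs~\cite{ochs} allows general measures of the step in it. What we add is the choice \eqref{eq:Z} of that measure and a matching Lyapunov weight, which together give the full quantitative theorem directly.

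Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:descent} proves the one-step estimates and the stationarity bound, and Section~\ref{sec:pl} proves linear convergence. Section~\ref{sec:numerics} evaluates the constants in an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Subdifferentials and the weighted proximal operator}

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, and let $h:\mathbb R^n\to(-\infty,\infty]$ be a proper closed convex function with subdifferential $\partial h$. We write $\partial\Phi=\nabla f+\partial h$ and measure stationarity by $\dist(0,\partial\Phi(x))$. For $\alpha>0$ and a symmetric matrix $D\succ0$, set
\[
\prox_{\alpha h}^{D}(z)=\arg\min_y\Bigl\{h(y)+\frac1{2\alpha}\langle y-z,D(y-z)\rangle\Bigr\}.
\]
The minimizer $y$ is characterized by $\alpha^{-1}D(z-y)\in\partial h(y)$.

\subsection{PL geometry}

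We assume throughout that $\Phi^*=\inf\Phi$ is finite.

\begin{definition}[Proximal PL condition, as in~\cite{zh}]\label{def:pl}
The proximal PL inequality holds at $x$ with constant $\mu>0$ if
\[
\dist\bigl(0,\partial\Phi(x)\bigr)^2\ge2\mu\bigl(\Phi(x)-\Phi^*\bigr).
\]
\end{definition}

\subsection{Standing assumptions and algorithm}

Fix $\alpha,\varepsilon>0$ and $\beta,\beta_2\in[0,1)$; our $\beta$ is the $\beta_1$ of~\cite{zh}. Take $x_0\in\operatorname{dom}h$, since otherwise the bounds below are vacuous. With $m_0=v_0=0$ and $g_t=\nabla f(x_t)$, proximal Adam is
\begin{equation}\label{eq:adam}
\begin{aligned}
m_{t+1}&=\beta m_t+(1-\beta)g_t,
& s_t&=\frac{m_{t+1}}{1-\beta^{t+1}},\\
v_{t+1}&=\beta_2v_t+(1-\beta_2)\,g_t\odot g_t,
& D_t&=\operatorname{diag}\Bigl(\sqrt{v_{t+1}/(1-\beta_2^{t+1})}+\varepsilon\Bigr),\\
x_{t+1}&=\prox_{\alpha h}^{D_t}\bigl(x_t-\alpha D_t^{-1}s_t\bigr).
\end{aligned}
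\end{equation}

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient $\nabla f$ is Lipschitz continuous with constant $L>0$.
\end{assumption}

\begin{assumption}[Metric bounds]\label{ass:metric}
For some $0<\underline m\le M<\infty$, every $D_t$ satisfies $\underline mI\preceq D_t\preceq MI$.
\end{assumption}

Only Proposition~\ref{prop:metric} uses the formula for $D_t$. Everything else holds for arbitrary symmetric matrices satisfying Assumption~\ref{ass:metric}.

\section{One-step descent and stationarity}\label{sec:descent}

\subsection{The augmented step}

Put $s_{-1}=g_0$ and
\[
\Xi_t=\Phi(x_t)-\Phi^*,\qquad d_t=x_{t+1}-x_t,\qquad e_t=\|g_t-s_{t-1}\|.
\]
Thus $e_t$ compares the gradient at $x_t$ with the momentum that produced $x_t$, and $e_0=0$. Define the scaled error and the augmented step by
\begin{equation}\label{eq:Z}
U_t=\frac{1-\beta}{L^2}\,e_t^2,\qquad Z_t=\|d_t\|^2+\beta U_t,
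\end{equation}
and set
\[
A=\frac{\underline m}{\alpha}-\frac{L}{2(1-\beta)},\qquad
B=\beta\Bigl(A+\frac L2\Bigr),\qquad
H=\frac{M^2}{\alpha^2}+\frac{L^2}{1-\beta}.
\]

\begin{lemma}[One-step estimates]\label{lem:step}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:metric}, for every $t\ge0$,
\begin{align}
U_{t+1}&\le Z_t,\label{eq:a}\\
\Xi_{t+1}+AZ_t&\le\Xi_t+BU_t,\label{eq:b}\\
\dist\bigl(0,\partial\Phi(x_{t+1})\bigr)^2&\le2HZ_t.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: momentum.}
The update for $m_{t+1}$ can be written as
\[
(1-\beta^{t+1})(g_t-s_t)=(\beta-\beta^{t+1})(g_t-s_{t-1}),
\]
so $\|g_t-s_t\|\le\beta e_t$. By the triangle inequality and convexity of the square,
\[
e_{t+1}^2\le\bigl(L\|d_t\|+\beta e_t\bigr)^2\le\frac{L^2}{1-\beta}\|d_t\|^2+\beta e_t^2,
\]
which is \eqref{eq:a}.

\smallskip\noindent\textbf{Step 2: descent.}
The proximal step gives $r_t=-s_t-\alpha^{-1}D_td_t\in\partial h(x_{t+1})$. The subgradient inequality for $h$ and the smoothness of $f$ yield
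\begin{equation}\label{eq:descent}
\Xi_{t+1}-\Xi_t\le\langle g_t+r_t,d_t\rangle+\frac L2\|d_t\|^2
\le\|g_t-s_t\|\|d_t\|-\Bigl(\frac{\underline m}\alpha-\frac L2\Bigr)\|d_t\|^2.
\end{equation}
Since $\|g_t-s_t\|\le\beta e_t$ and $e_t\|d_t\|\le\frac L2U_t+\frac{L}{2(1-\beta)}\|d_t\|^2$, we get
\begin{equation}\label{eq:b0}
\Xi_{t+1}+A\|d_t\|^2\le\Xi_t+\frac{\beta L}2U_t.
\end{equation}
Adding $A\beta U_t$ to both sides gives \eqref{eq:b}.

\smallskip\noindent\textbf{Step 3: residual.}
Since $g_{t+1}+r_t\in\partial\Phi(x_{t+1})$,
\begin{equation}\label{eq:residual}
\dist\bigl(0,\partial\Phi(x_{t+1})\bigr)^2
\le\Bigl(\frac M\alpha\|d_t\|+e_{t+1}\Bigr)^2
\le\frac{2M^2}{\alpha^2}\|d_t\|^2+\frac{2L^2}{1-\beta}U_{t+1}.
\end{equation}
Both $\|d_t\|^2$ and $U_{t+1}$ are at most $Z_t$, which proves \eqref{eq:c}.
\end{proof}

Both theorems below use the step-size condition
\begin{equation}\label{eq:stepsize}
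\alpha<\frac{2\underline m(1-\beta)}{L(1+\beta)},
\qquad\text{equivalently}\qquad
c_*:=\frac{\underline m}\alpha-\frac{L(1+\beta)}{2(1-\beta)}>0.
\end{equation}
Because $A\ge c_*$ and $A-B=(1-\beta)c_*$, it implies $0\le B<A$.

\subsection{Stationarity of proximal Adam}

The next result does not require the PL inequality, and the proof of Theorem~\ref{thm:pl} does not depend on it.

\begin{thm}[Stationarity]\label{thm:stat}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:metric} and condition \eqref{eq:stepsize}, for every $N\ge1$,
\[
\min_{0\le t<N}\dist\bigl(0,\partial\Phi(x_{t+1})\bigr)^2\le\frac{C_*}N\bigl(\Phi(x_0)-\Phi^*\bigr),
\qquad
C_*=\frac2{c_*}\Bigl(\frac{M^2}{\alpha^2}+\frac{L^2}{(1-\beta)^2}\Bigr).
\]
\end{thm}

\begin{proof}
Summing \eqref{eq:a} over $t<N$ and using $U_0=0$ gives $(1-\beta)\sum_{t\le N}U_t\le\sum_{t<N}\|d_t\|^2$. With this bound, summation of \eqref{eq:b0} gives
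\begin{equation}\label{eq:sum}
c_*\sum_{t<N}\|d_t\|^2\le\Xi_0.
\end{equation}
By these two bounds, the right-hand sides of \eqref{eq:residual} for $t<N$ add up to at most $C_*\Xi_0$.
\end{proof}

\begin{remark}
Theorem~3 of~\cite{zh} assumes $\alpha\le\underline m(1-\beta)/(L(1+\beta))$, which is half of the range \eqref{eq:stepsize}. In that case $c_*\ge\underline m/(2\alpha)$ and $L^2(1-\beta^2)/(1-\beta)^2\le LM/\alpha$. Hence
\[
C_*\le\frac{4\alpha}{\underline m}\Bigl[\Bigl(\frac M\alpha+L\Bigr)^2+\frac{L^2\beta^2}{(1-\beta)^2}\Bigr],
\]
and the right-hand side is the constant $C_{\mathrm{mom}}$ of that theorem.
\end{remark}

\section{Linear convergence under the proximal PL condition}\label{sec:pl}

\subsection{The contraction}

\begin{thm}[Linear convergence of proximal Adam]\label{thm:pl}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:metric} and condition \eqref{eq:stepsize} hold, and that the proximal PL inequality holds at the iterates with constant $\mu$. Then, for every $t\ge0$,
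\[
\Phi(x_t)-\Phi^*\le\rho_*^{\,t}\bigl(\Phi(x_0)-\Phi^*\bigr),
\qquad
\rho_*=\frac{H+\mu B}{H+\mu A}\in(0,1).
\]
\end{thm}

\begin{proof}
The PL inequality and \eqref{eq:c} give $\Xi_{t+1}\le(H/\mu)Z_t$. Since $(1-\rho_*)H/\mu=\rho_*A-B$, multiplying by $1-\rho_*$ gives the middle inequality in
\begin{equation}\label{eq:chain}
\Xi_{t+1}+BU_{t+1}\ \le\ \Xi_{t+1}+BZ_t\ \le\ \rho_*\bigl(\Xi_{t+1}+AZ_t\bigr)\ \le\ \rho_*\bigl(\Xi_t+BU_t\bigr).
\end{equation}
The outer inequalities are \eqref{eq:a} and \eqref{eq:b}. Iterate, and use $U_0=0$ and $BU_t\ge0$.
\end{proof}

\subsection{Comparison with the earlier rates}

The main theorem of~\cite{zh} now follows by comparing constants.

\begin{cor}[Theorem~6 of~\cite{zh}]\label{cor:zh}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:metric} hold, that $0<\beta<1$, and that the proximal PL inequality holds at the iterates with constant $\mu$. Let
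\[
R_\beta>\max\Bigl\{1,\frac{2L\beta}{\mu(1-\beta)}\Bigr\},\qquad
0<\alpha<\frac{2\underline m(1-\beta)}{L(1+\beta R_\beta)},
\]
and put
\begin{gather*}
a=\frac M\alpha+L,\qquad W=\frac{LR_\beta}{2(1-\beta)},\qquad c=A-\beta W,\\
K=\frac{a^2}\mu+\beta W,\qquad R=\beta+\frac{2L\beta}{\mu R_\beta},\qquad
\rho=\frac{K/c+R}{1+K/c}.
\end{gather*}
Then $0<\rho_*<\rho<1$, and $\Phi(x_t)-\Phi^*\le\rho^t(\Phi(x_0)-\Phi^*)$ for every $t\ge0$.
\end{cor}

\begin{proof}
The hypotheses give $0<c<c_*$ and $\beta<R<1$, so Theorem~\ref{thm:pl} applies. From $A>0$ we get $L^2/(1-\beta)<2LM/\alpha$, and hence $H<a^2$. Therefore
\[
0<1-\rho=\frac{(1-R)c}{A+a^2/\mu}<\frac{(1-\beta)c_*}{A+H/\mu}=1-\rho_*.\qedhere
\]
\end{proof}

\begin{remark}[Dependence on the PL constant]
Fix $\beta>0$ and $M/\underline m$, and let $\mu/L\to0$. The hypotheses of Corollary~\ref{cor:zh} force $\alpha<\underline m\mu(1-\beta)^2/(L\beta)^2$, so
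\[
1-\rho<\frac{\mu\alpha\underline m}{M^2}=O\bigl((\mu/L)^2\bigr).
\]
Theorem~\ref{thm:pl} allows $\alpha=\underline m(1-\beta)/(L(1+\beta))$. Then $A$, $c_*$, and $\sqrt H$ are fixed multiples of $L$, and $1-\rho_*$ has order $\mu/L$. The guaranteed iteration count is thus linear rather than quadratic in $L/\mu$.
\end{remark}

\begin{remark}[The remaining theorems of~\cite{zh}]
Proximal normalized gradient is the case $\beta=0$, in which $B=0$ and $A=c_*$. If $\alpha\le\underline m/L$, then $A\ge\underline m/(2\alpha)$. Hence $C_*\le4\alpha H/\underline m$, and \eqref{eq:chain} gives $\Xi_{t+1}\le\frac q{1+q}\Xi_t$ with $q=2\alpha H/(\underline m\mu)$. These are Theorems~1 and~4 of~\cite{zh}.

The alignment, coherence, and compatibility hypotheses of Theorems~2 and~5 there give $\|g_t-s_t\|\le\eta\|d_t\|$ and $\eta+L/2\le\underline m/(2\alpha)$, where $\eta=\kappa\sqrt{C_0}/\alpha$ in their notation. Then $e_{t+1}\le(L+\eta)\|d_t\|$, so \eqref{eq:descent} and the first inequality of \eqref{eq:residual} yield
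\[
\dist\bigl(0,\partial\Phi(x_{t+1})\bigr)^2\le\frac{2\alpha}{\underline m}\Bigl(\frac M\alpha+L+\eta\Bigr)^2(\Xi_t-\Xi_{t+1}).
\]
Summing gives their Theorem~2. Applying the PL inequality on the left gives their Theorem~5, with the same factor.
\end{remark}

\subsection{Linear convergence without an assumed upper metric bound}

The Adam metric always satisfies $D_t\succeq\varepsilon I$, whereas \cite{zh} obtains $M$ by assuming bounded gradients. For $h=0$ that assumption was removed in~\cite{li} by a sublevel-set argument. In the composite PL setting it can be removed using \eqref{eq:chain}.

\begin{prop}[Automatic metric bound]\label{prop:metric}
Suppose that Assumption~\ref{ass:smooth} holds, that \eqref{eq:stepsize} holds with $\underline m=\varepsilon$, and that the proximal PL inequality holds at the iterates of \eqref{eq:adam} with constant $\mu$. Then $M=\sup_t\|D_t\|$ is finite, so Theorem~\ref{thm:pl} applies.
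\end{prop}

\begin{proof}
The vector $v_{t+1}/(1-\beta_2^{t+1})$ is a convex combination of the vectors $g_j\odot g_j$ with $j\le t$. Hence
\begin{equation}\label{eq:metric}
\|D_t\|\le\varepsilon+\|g_0\|+L\sum_{j<t}\|d_j\|.
\end{equation}
The proof of \eqref{eq:sum} does not use $M$, so $\sum_j\|d_j\|^2<\infty$. Applying Cauchy--Schwarz to the terms of \eqref{eq:metric} beyond an arbitrarily large fixed index shows that $\|D_t\|^2=o(t)$.

The quantity $V_t=\Xi_t+BU_t$ does not involve $M$ either, and \eqref{eq:chain} holds at step $t$ with $\|D_t\|$ in place of $M$. The corresponding value of $H$ is $o(t)$, so $V_{t+1}\le(1-3/t)V_t$ for all large $t$. Thus $V_t=O(t^{-3})$. By \eqref{eq:b}, $A\|d_t\|^2\le V_t$. Therefore $\sum_t\|d_t\|<\infty$, and the right-hand side of \eqref{eq:metric} is bounded.
\end{proof}

\section{Numerical illustration}\label{sec:numerics}

We evaluate the two guarantees at the constants reported for the diagonal Lasso example in \cite[Section~6.1]{zh}, namely $L=\underline m=1$, $M=2$, and $\mu=0.25$. No new experiment is involved. For the parameters $\alpha=0.05$, $\beta=0.2$, and $R_\beta=2.1$ used there,
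\[
1-\rho\approx1.08\times10^{-4},\qquad 1-\rho_*\approx2.40\times10^{-3}.
\]
With the same constants and $\beta=0.9$, Corollary~\ref{cor:zh} requires $\alpha<1/329$, while Theorem~\ref{thm:pl} allows every $\alpha<2/19$.

\section{Conclusion}\label{sec:conclusion}

The augmented step $Z_t$ plays the role for proximal Adam that the squared step plays for proximal gradient. Once the momentum error, the descent, and the residual are expressed through it, linear convergence is the single chain \eqref{eq:chain}. This proves the theorem of Zhu and Huang at full strength, with a smaller contraction factor and a step-size range independent of $\mu$. The argument uses the momentum only through $s_0=g_0$ and $\|g_t-s_t\|\le\beta\|g_t-s_{t-1}\|$, so it applies to any gradient estimate with these two properties. We do not claim that the range \eqref{eq:stepsize} or the factor $\rho_*$ is optimal.

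\end{document}
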